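# How Much Functional Robustness Is Enough? Calibrating the Fitting Error Tolerance in Pricing and Order Quantity Decisions

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the functionally robust model of Hu, Li and Mehrotra, a retailer chooses a price and an order quantity against all decreasing convex (or concave) demand curves that fit the data within a least-squares tolerance. We ask how large the tolerance must be for the retailer to earn the profit that the model promises. Suppose that the true curve has the assumed shape and is observed $N$ times, at arbitrary fixed prices, with independent centered Gaussian or bounded errors of scale $\sigma$. With high probability it suffices to let the residual sum of squares exceed its minimum by a multiple of $\sigma^2\log N$. For convex demand this order cannot be reduced in general. Order $\sigma^2k\log(2eN/k)$ suffices for decisions that use $k$ prices. The upper bounds come from an exchange property of convex functions, which yields a deterministic two-sided comparison of the uncertainty set with its noise-free version.

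For equally spaced prices, Gaussian errors and a smooth convex curve with nonvanishing level, slope and curvature, the calibrated set misses the true curve with probability tending to one. Its regret has order $(\log N/N)^{2/5}$, whereas every tolerance that admits the true curve has regret at least of order $N^{-8/25}$. Under the same sampling, the first rate is minimax over bounded convex curves whose optimal price stays away from the ends of the price range.

**Key Words:** Functionally robust optimization, Convex regression, Likelihood ratio confidence band, Pricing and ordering

## 1 Introduction

A retailer who buys $x$ units at unit cost $p$ and offers them at price $s$, in a market with demand curve $d$, earns

$$\pi(s,x,d):=s\min\{x,d(s)\}-px .$$

Hu, Li and Mehrotra (2019) treat the case in which $d$ is known only through data. They collect all curves of a prescribed shape that fit the data within a tolerance $\epsilon$, and maximize the smallest profit over these curves. The optimal value is a promise to the retailer. A small tolerance may make this promise false, and a large one makes the retailer order too little. In their experiments $\epsilon$ is a chosen multiple $\kappa$ of the best attainable error. We ask which tolerances keep the promise, and what they cost.

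The obvious answer is to take $\epsilon$ so large that the uncertainty set contains the true curve. This can be far more than is needed. It is enough that, for each price, the set contains some curve that is correct at that price. We show that a very small set has this property.

### 1.1 Model Formulation

Let $t_1<\dots<t_n$ be the tested prices and $T:=[t_1,t_n]$. Let $V$ (resp., $\Lambda$) be the set of continuous, nonnegative, nonincreasing, convex (resp., concave) functions on $T$. Throughout, $\mathfrak F$ is either $V$ or $\Lambda$. The data are

$$y_{ij}=d_0(t_i)+\xi_{ij},\qquad j=1,\dots,m_i,\quad i=1,\dots,n,$$

where $d_0\in\mathfrak F$ is the true curve. Put $N:=\sum_i m_i$. In norms and inner products, a function stands for its vector of values at the $N$ observations. Let $L(d):=\|y-d\|^2$, and let $L_{min}=:N\epsilon_{min}^2$ be the minimum of $L$ over $\mathfrak F$.

For $\epsilon\ge\epsilon_{min}$, the uncertainty set consists of the curves with $L(d)\le N\epsilon^2$. We index it by its *radius* $\rho$:

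$$\mathfrak D(\rho):=\{d\in\mathfrak F: L(d)\le L_{min}+\rho^2\},\qquad \rho^2=N(\epsilon^2-\epsilon_{min}^2).\tag{1}$$

For a price range $\mathfrak S=[\underline s,\overline s]\subseteq[t_2,t_{n-1}]$ with $0\le p<\underline s$, the functionally robust profit model is

$$\max_{s\in\mathfrak S,\ x\ge0}\ \min_{d\in\mathfrak D(\rho)}\pi(s,x,d).\tag{FRP}$$

Let $\underline d(s;\rho):=\min_{d\in\mathfrak D(\rho)}d(s)$. By Theorem 2.3 of Hu et al., an optimal price $s^*$ maximizes $(s-p)\underline d(s;\rho)$, and the optimal order is $x^*=\underline d(s^*;\rho)$. We say that *the promise is kept* if $x^*\le d_0(s^*)$. The retailer then earns exactly the optimal value of (FRP), and otherwise earns less. The *regret* of a decision $(s,x)$ is $\pi_0-\pi(s,x,d_0)$, where $\pi_0:=\max_{s\in\mathfrak S}(s-p)d_0(s)$. We write $\mathrm{Reg}(\rho)$ for the regret of $(s^*,x^*)$.

With noise-free data, the uncertainty set of radius $r$ and its regret would be

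$$\mathfrak B(r):=\{d\in\mathfrak F:\|d-d_0\|\le r\},\qquad G(r):=\pi_0-\max_{s\in\mathfrak S}\min_{d\in\mathfrak B(r)}(s-p)d(s).$$

The set $\mathfrak B(r)$ is empty for $r<0$.

### 1.2 A Motivating Example

Let $\mathfrak F=V$ and $d_0(s)=a/(s-p)$, so that all prices are equally profitable. Take one observation with Gaussian error at each of $N$ equally spaced prices above $p$. This is a hard case for the promise: if $\underline d(\cdot\,;\rho)$ exceeds $d_0$ anywhere in $\mathfrak S$, then (FRP) selects such a price. Section 4 shows that the following hold with probability tending to one, for suitable constants $c$ and $C$.

| Tolerance | Promise | Order of regret |
|---|---|---|
| $\rho^2\le c\log N$ | broken | |
| $\rho^2=C\log N$ | kept | $(\log N/N)^{2/5}$ |
| any $\rho$ with $d_0\in\mathfrak D(\rho)$ | kept | at least $N^{-8/25}$ |
| $\epsilon=\kappa\epsilon_{min}$ with $\kappa>1$ fixed | kept | constant |

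The set in the second row does not contain $d_0$, and enlarging it until it does loses a power of $N$.

### 1.3 Literature Review

Data driven robust models are often justified by showing that the uncertainty set contains the truth, as in Delage and Ye (2010). That a smaller set can still give valid bounds is known in distributionally robust optimization. Lam (2019) and Duchi et al. (2021) obtain asymptotic calibrations of this kind from empirical likelihood. We bring this idea to sets of demand functions.

In statistics, bounds obtained by optimizing a functional over a constrained set of good fits are called strict bounds. Davies et al. (2009) and Kuusela and Stark (2017) compute them under shape constraints, using sets that contain the truth. For nonnegativity constraints and a single functional, the Burrus conjecture proposed that a set of the form (1) needs only a $\chi^2_1$ quantile. Batlle et al. (2023) disproved it.

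The values of $\mathfrak D(\rho)$ at one price form a likelihood ratio confidence interval. Banerjee and Wellner (2001) developed the asymptotic theory of such intervals for monotone functions. Doss (2019) introduced them for concave regression. He conjectured a universal limit law at a fixed point of nonzero curvature and gave a partial proof. We do not address that conjecture. Our bounds hold in finite samples, without smoothness, and at all points simultaneously. Simultaneity matters here because $s^*$ depends on the data.

Other constructions give valid inference for convex curves. The multiscale bands of Dümbgen (2003) already have width of order $(\log N/N)^{2/5}$ on smooth curves. Cai et al. (2013) measure pointwise intervals against a local modulus of continuity, which is essentially the width of $\mathfrak B(r)$ at a point. For isotonic regression, Yang and Barber (2019) bound the estimation error deterministically by a multiscale norm of the noise, and our argument has the same form. We know of no earlier finite-sample coverage result for least-squares sets of convex functions that are too small to contain the truth.

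### 1.4 Contributions and Organization of this Paper

Section 2 proves an exchange property of convex functions and derives the main result, Theorem 2.2. It says that, at any $k$ prices, $\mathfrak D(\rho)$ lies between $\mathfrak B(\rho-\nu_k)$ and $\mathfrak B(\rho+2\nu_k)$, where $\nu_k$ depends only on the errors and the tested prices. Section 3 bounds $\nu_k$ for prices fixed in advance, and for prices chosen sequentially from a finite menu. Section 4 treats convex demand with equally spaced prices and Gaussian errors. It proves the claims of Section 1.2 and gives a minimax rate-optimal choice of $\kappa$ that does not use $\sigma$. Section 5 concludes. Our results concern orders of magnitude, and the constants are not optimized.

## 2 Model and Solution Properties

In this section we first show that two convex curves can exchange their values at $k$ prices through corrections with $O(k)$ monotone pieces, however often the curves cross. We then compare $\mathfrak D(\rho)$ with the noise-free sets, and draw the consequences for (FRP). No probabilistic assumption is used.

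Write $h\sqsubseteq w$ if $h(t)$ lies between $0$ and $w(t)$ for every $t\in T$. This is the conformal order familiar from network flows (cf. Rockafellar (1969)). Let $\mathfrak M_k$ be the set of continuous functions $h$ for which $T$ can be divided into at most $24k$ intervals, on each of which $h$ is monotone.

**Proposition 2.1** *Let $f,g\in\mathfrak F$ be piecewise linear, and let $A\subset T$ have at most $k$ points. There are functions $h_1\in\mathfrak M_k$ and $h_2$ such that*

*(1). $h_2\sqsubseteq h_1\sqsubseteq f-g$, and $h_1=h_2=f-g$ on $A$.*

*(2). $f-h_1\in\mathfrak F$ and $g+h_2\in\mathfrak F$.*

**Proof:** Changing all signs in the concave case, we may assume that $f$ and $g$ are convex. Nonnegativity and monotonicity are checked at the end. Put $w:=f-g$. Call the finitely many connected components of $\{w\ne0\}$ *lobes*. A lobe is positive or negative according to the sign of $w$. Two lobes are *adjacent* if they share an endpoint.

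*Step 1: simplifying the lobes.* We define a function $h\sqsubseteq w$. Set $h=0$ where $w=0$. Cut the closure of each lobe into *segments* at the points of $A$. Consider a segment $[a,b]$ on which $w\ge0$. Segments with $w\le0$ are treated by changing signs.

Let $x_1<\dots<x_{r-1}$ be the break points of $w$ in $(a,b)$ at which $w'(x-)\,w'(x+)\le0$, and let $x_0=a$, $x_r=b$. Then $w$ is monotone on each $[x_{j-1},x_j]$. If $r=1$, put $h=w$ on $[a,b]$. Otherwise let $l\in\{1,\dots,r-1\}$ minimize $w(x_l)$. Put $u_0:=w(x_0)$, $u_r:=w(x_r)$, and

$$u_j:=\min_{1\le i\le j}w(x_i)\quad(1\le j\le l),\qquad u_j:=\min_{j\le i\le r-1}w(x_i)\quad(l\le j\le r-1).$$

Both formulas give $u_l=w(x_l)$, and $0\le u_j\le w(x_j)$ for all $j$. We claim that

$$u_j-u_{j-1}=\theta_j\,\big(w(x_j)-w(x_{j-1})\big)\quad\text{for some }\theta_j\in[0,1].$$

For $j=1$ and $j=r$ take $\theta_j=1$. For $2\le j\le l$ we have $u_j-u_{j-1}=\min\{0,w(x_j)-u_{j-1}\}$, which lies between $\min\{0,w(x_j)-w(x_{j-1})\}$ and $0$. The case $l<j\le r-1$ is symmetric.

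On $[x_{j-1},x_j]$ define $h(x):=u_{j-1}+\theta_j(w(x)-w(x_{j-1}))$. There, both $h$ and $w-h$ are monotone with nonnegative end values, so $h\sqsubseteq w$. The function $h$ is monotone on each of

$$[x_0,x_1],\quad[x_1,x_l],\quad[x_l,x_{r-1}],\quad[x_{r-1},x_r],$$

and it equals $w$ on the first and last of these. Hence $h$ is continuous on $T$ and equals $w$ on $A$.

*Step 2: $g+h$ and $f-h$ are convex.* By construction $h'=\theta w'$ for a step function $\theta$ with values in $[0,1]$, which changes only at points where $w'(x-)\,w'(x+)\le0$. The jump of $h'$ at a point $x$ is

$$\theta(x+)\,w'(x+)-\theta(x-)\,w'(x-).$$

Either $\theta(x+)=\theta(x-)$, or $w'(x+)$ and $-w'(x-)$ have weakly the same sign. In both cases this jump is $\lambda$ times the jump of $w'$, for some $\lambda\in[0,1]$. So the jumps of $(g+h)'$ and $(f-h)'$ are convex combinations of the jumps of $f'$ and $g'$, and are nonnegative.

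*Step 3: deleting lobes.* For a union $U$ of lobes, let $h_U:=h\mathbf 1_U$, which is continuous. Suppose that $U$ contains every positive lobe adjacent to a negative lobe of $U$. We claim that $g+h_U$ is convex.

Near a point where $w\neq0$, this function equals $g$ or $g+h$. Now let $w(x)=0$. If $x$ is an endpoint of a negative lobe of $U$, then no positive lobe with endpoint $x$ has been deleted, so $h_U\ge h$ near $x$. Otherwise $h_U\ge0$ near $x$. In both cases equality holds at $x$. Hence the slope of $g+h_U$ jumps at $x$ by at least as much as that of $g+h$ or that of $g$, which proves the claim.

Exchanging $f$ and $g$, we see that $f-h_U$ is convex if $U$ contains every negative lobe adjacent to a positive lobe of $U$.

*Step 4: choosing the lobes.* Let $U_0$ consist of the lobes that meet $A$. Form $U_2$ by adding the positive lobes adjacent to negative lobes of $U_0$. Form $U_1$ by adding to $U_2$ the negative lobes adjacent to positive lobes of $U_2$. Put $h_i:=h_{U_i}$. Then (1) holds, and $f-h_1$ and $g+h_2$ are convex by Step 3.

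Every lobe of $U_1$ is at most two steps from a lobe of $U_0$. So $U_1$ has at most $5k$ lobes, hence at most $6k$ segments and $24k$ monotone pieces. Intervals on which $h_1$ vanishes can be joined to neighboring pieces. Thus $h_1\in\mathfrak M_k$.

Finally, the values and slopes of $f-h_1$ and $g+h_2$ lie pointwise between those of $f$ and $g$. They therefore inherit the sign and monotonicity constraints. □

Define the *noise level at $k$ prices* by

$$\nu_k:=\sup\{\langle\xi,h\rangle: h\in\mathfrak M_k,\ \|h\|\le1\}.$$

Since $\mathfrak M_k$ is closed under scalar multiplication, $|\langle\xi,h\rangle|\le\nu_k\|h\|$ for $h\in\mathfrak M_k$. For a set of curves $\mathfrak D$, let $\mathfrak D|_A$ denote the set of their restrictions to $A$.

**Theorem 2.2** *For all data, all $\rho\ge0$, and all $A\subset T$ with at most $k$ points,*

$$\mathfrak B(\rho-\nu_k)|_A\ \subseteq\ \mathfrak D(\rho)|_A\ \subseteq\ \mathfrak B(\rho+2\nu_k)|_A .$$

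*In particular, if $\rho\ge\nu_k$, then for every such $A$ some curve in $\mathfrak D(\rho)$ agrees with $d_0$ on $A$.*

**Proof:** Linear interpolation at $\{t_1,\dots,t_n\}\cup A$ preserves membership in $\mathfrak F$, all norms, and the values on $A$. So we may take all curves to be piecewise linear. If $h\sqsubseteq f-g$, then $\langle f-g,h\rangle\ge\|h\|^2$, and hence

$$L(f-h)-L(f)=2\langle y-g,h\rangle-2\langle f-g,h\rangle+\|h\|^2\le2\langle y-g,h\rangle-\|h\|^2.\tag{2}$$

For the first inclusion, let $g\in\mathfrak B(\rho-\nu_k)$, let $f$ minimize $L$ over $\mathfrak F$, and apply Proposition 2.1. The curve $f-h_1\in\mathfrak F$ agrees with $g$ on $A$. Since $y-g=\xi+(d_0-g)$, we have $\langle y-g,h_1\rangle\le\rho\|h_1\|$. By (2),

$$L(f-h_1)-L_{min}\le2\rho\|h_1\|-\|h_1\|^2\le\rho^2 .$$

For the second inclusion, apply Proposition 2.1 to $f\in\mathfrak D(\rho)$ and $g=d_0$. Since $f-h_1\in\mathfrak F$, inequality (2) gives

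$$-\rho^2\le L(f-h_1)-L(f)\le2\nu_k\|h_1\|-\|h_1\|^2 .$$

Hence $\|h_2\|\le\|h_1\|\le\nu_k+(\nu_k^2+\rho^2)^{1/2}\le\rho+2\nu_k$. So $d_0+h_2\in\mathfrak B(\rho+2\nu_k)$, and this curve agrees with $f$ on $A$. □

Both proofs remain valid if the sign and monotonicity constraints are dropped from $\mathfrak F$, as in ordinary convex regression. We next apply the theorem to the retailer's profit.

**Corollary 2.3** *Let $\rho>0$ and $\rho\ge\nu_1$. Then $\underline d(s;\rho)\le d_0(s)$ for all $s\in T$, the promise is kept, and*

$$\Big(1-\frac{\nu_1}{\rho}\Big)G(\rho)\ \le\ \mathrm{Reg}(\rho)\ \le\ \Big(1+\frac{2\nu_1}{\rho}\Big)G(\rho).$$

**Proof:** Theorem 2.2 with $A=\{s\}$ gives the first two claims. The realized profit is therefore the optimal value of (FRP), and the same theorem gives

$$G(\rho-\nu_1)\le\mathrm{Reg}(\rho)\le G(\rho+2\nu_1).$$

As in Theorem 2.4 of Hu et al., the inclusion $\lambda\mathfrak B(r)+(1-\lambda)\mathfrak B(r')\subseteq\mathfrak B(\lambda r+(1-\lambda)r')$ shows that $G$ is concave on $[0,\infty)$. Since $G(0)\ge0$, the ratio $G(r)/r$ is nonincreasing, and the bounds follow. □

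Thus, once $\rho$ is well above $\nu_1$, the regret is almost exactly what it would be without noise.

Theorem 2.2 also covers any payoff that depends on demand at only $k$ chosen prices. An example is a markdown schedule $s_1>\dots>s_k$, which earns $(s_1-p)d(s_1)+\sum_{j\ge2}(s_j-p)(d(s_j)-d(s_{j-1}))$. If $\rho\ge\nu_k$, the worst case over $\mathfrak D(\rho)$ is a lower bound on the true payoff of every schedule.

## 3 Calibration Methods

By Theorem 2.2, any high probability bound on $\nu_k$ is a safe radius. We give such bounds for two ways of collecting data. Below, $Z$ denotes a standard normal variable or vector, and $\alpha\in(0,1)$.

### 3.1 Prices Fixed in Advance

Assume that the errors are independent and satisfy

$$\mathbb E\,\phi(\xi_{ij})\le\mathbb E\,\phi(\sigma Z)\quad\text{for all convex }\phi.\tag{3}$$

They need not be identically distributed. By Jensen's inequality, (3) holds for centered normal errors with variance at most $\sigma^2$, and for centered errors bounded in absolute value by $\sigma\sqrt{2/\pi}$.

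**Theorem 3.1** *Let the prices be fixed, let the errors be independent and satisfy (3), and let $1\le k\le N$. With probability at least $1-\alpha$,*

$$\nu_k\le\bar\nu_k:=\sigma\Big(12\sqrt{k\log(2eN/k)}+\sqrt{2\log(1/\alpha)}\Big).$$

*Hence, for every $d_0\in\mathfrak F$, any tolerance with $\epsilon^2\ge\epsilon_{min}^2+\bar\nu_1^2/N$ keeps the promise with probability at least $1-\alpha$.*

**Proof:** We use a union bound over cones, as is done for unimodal regression (see Bellec (2018)). Order the observations by price and put $q:=\min\{24k,N\}$. Each $h\in\mathfrak M_k$ gives a vector that is monotone on each of $q$ nonempty consecutive blocks. So it lies in one of at most $2^q\binom{N-1}{q-1}\le(2eN/q)^q$ cones, each a product of $q$ monotone cones.

For such a cone $\mathcal K$, let $\Phi(x):=\sup\{\langle x,h\rangle:h\in\mathcal K,\|h\|\le1\}$. This is the norm of the projection of $x$ on $\mathcal K$, and it is convex and 1-Lipschitz. The projection of $Z$ on the monotone cone of $\mathbb R^m$ has expected squared norm $\sum_{j\le m}1/j\le\log(em)$ (Amelunxen et al. (2014)). Summing over blocks and using Jensen's inequality gives

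$$\mathbb E\,\Phi(Z)\le\mu:=\sqrt{q\log(eN/q)}.$$

Apply (3) to one coordinate at a time, and then Gaussian concentration (Boucheron et al. (2013), Theorem 5.5). For $\lambda>0$ this gives

$$\mathbb E\,e^{\lambda\Phi(\xi)}\le\mathbb E\,e^{\lambda\sigma\Phi(Z)}\le e^{\lambda\sigma\mu+\lambda^2\sigma^2/2}.$$

Thus $\mathbb P(\Phi(\xi)>\sigma(\mu+u))\le e^{-u^2/2}$ for $u>0$. By the union bound, with probability at least $1-\alpha$,

$$\nu_k/\sigma\le(1+\sqrt2)\sqrt{q\log(2eN/q)}+\sqrt{2\log(1/\alpha)} .$$

Finally, $k\le q\le24k$ and $(1+\sqrt2)\sqrt{24}<12$. The last claim follows from (1) and Corollary 2.3. □

The next proposition shows that the order $k\log(N/k)$ is needed to match $d_0$ at every $k$ prices, when the tested prices are distinct and $k=o(N)$.

**Proposition 3.2** *Let the errors be independent $\mathcal N(0,\sigma^2)$, and fix $\delta\in(0,2)$. Consider any sequence of fixed designs and integers $k\ge1$ with $n/k\to\infty$. There are curves $d_0\in\mathfrak F$, depending on the design, for which the following holds with probability tending to one. If $d_0|_A\in\mathfrak D(\rho)|_A$ for every set $A$ of $k$ prices, then*

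$$\rho^2\ge(2-\delta)\,\sigma^2k\log(n/k).$$

**Proof:** Let $d_0$ be a multiple of a positive, strictly decreasing, strictly convex (resp., concave) function. If the multiple is large enough, the linear interpolant of the sample means $\bar y_i$ lies in $\mathfrak F$ with probability at least $1-1/n$. In that case

$$L(d)-L_{min}=\sum_im_i(d(t_i)-\bar y_i)^2 .$$

The variables $Z_i:=\sqrt{m_i}(\bar y_i-d_0(t_i))/\sigma$ are independent standard normals. The hypothesis forces $\rho^2/\sigma^2$ to be at least the sum of the $k$ largest $Z_i^2$. The number of $i$ with $Z_i^2\ge(2-\delta)\log(n/k)$ is binomial with mean $k(n/k)^{\delta/2-o(1)}$. By Chebyshev's inequality, it exceeds $k$ with probability tending to one. □

### 3.2 Prices Chosen Sequentially

Historical prices usually react to earlier sales. Theorem 2.2 still applies, because it is deterministic, and its proof allows some $m_i$ to be zero.

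**Theorem 3.3** *Suppose that observations arrive one at a time, each at a price chosen from $\{t_1,\dots,t_n\}$ on the basis of the past. Suppose that each error $\xi$ satisfies $\mathbb E\,e^{\lambda\xi}\le e^{\lambda^2\sigma^2/2}$ for all real $\lambda$, conditionally on the past and the chosen price. With probability at least $1-\alpha$, for all $N$ and $k$ simultaneously,*

$$\nu_k^2\le96\,\sigma^2k\,\log(eN)\,\log(4n^2N^2/\alpha).$$

**Proof:** Fix a set $I$ of consecutive menu prices and an integer $m\ge1$. Consider the event that $m$ observations are eventually made in $I$, and that the sum of the first $m$ errors in $I$ exceeds $\sigma\sqrt{2m\log(4n^2m^2/\alpha)}$ in absolute value. By optional stopping for the exponential supermartingale, it has probability at most $\alpha/(2n^2m^2)$. These bounds sum over $I$ and $m$ to less than $\alpha$.

Outside these events, the following holds at every time $N$. If an interval contains $m$ observations, their errors sum to at most $a\sqrt m$ in absolute value, where $a:=\sigma\sqrt{2\log(4n^2N^2/\alpha)}$.

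Let $h\in\mathfrak M_k$ and $u>0$. The set $\{h>u\}$ is a union of at most $24k$ disjoint intervals. If it contains $N_u$ observations, their errors sum to at most $a\sqrt{24kN_u}$ in absolute value, by the Cauchy–Schwarz inequality. Let $h_{(1)}\ge h_{(2)}\ge\cdots$ be the entries of the positive part $h_+$. Then

$$\int_0^\infty\sqrt{N_u}\,du=\sum_{j=1}^N\big(\sqrt j-\sqrt{j-1}\big)h_{(j)}\le\sqrt{\log(eN)}\,\|h_+\| .$$

Integrating over $u$ gives $|\langle\xi,h_+\rangle|\le a\sqrt{24k\log(eN)}\,\|h_+\|$. The same bound holds for $h_-$, and $\|h_+\|+\|h_-\|\le\sqrt2\|h\|$. □

## 4 A Market Study with Equally Spaced Prices

We now determine what each tolerance costs. In this section $\mathfrak F=V$, the interval $T\subset(p,\infty)$ is fixed, and $\mathfrak S$ is a nondegenerate interval in its interior. There is one observation at each of $N$ equally spaced prices, with spacing $\Delta=|T|/(N-1)$. The errors $\xi_1,\dots,\xi_N$ are independent $\mathcal N(0,\sigma^2)$. Positive constants $c,C$ do not depend on $N$ or $\rho$, and $N$ is taken large. By Theorem 3.1, with probability at least $1-1/N$,

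$$\nu_1\le14\sigma\sqrt{\log N}.\tag{4}$$

We first bound the width of the noise-free set.

**Lemma 4.1** *Let $[s-\eta,s+\eta]\subseteq T$, and suppose that an affine function $\ell$ satisfies $|d_0(s+u)-\ell(s+u)|\le Ku^2$ for $|u|\le\eta$. If $b:=(r^2/N)^{1/5}$ lies in $[\Delta,\eta/3]$, then every $f\in\mathfrak B(r)$ satisfies*

$$|f(s)-d_0(s)|\le3\big(2\sqrt{|T|}+9K\big)b^2 .$$

**Proof:** An interval of length $b$ in $T$ contains at least $b/(2\Delta)$ tested prices. At one of them, $|f-d_0|\le r\sqrt{2\Delta/b}\le2\sqrt{|T|}\,b^2$. Choose such prices $z_0\in[s-b,s]$, $z_1\in[s,s+b]$ and $z_2\in[s+2b,s+3b]$. The convex function $\bar f:=f-\ell$ satisfies $|\bar f(z_i)|\le E:=(2\sqrt{|T|}+9K)b^2$. With $\lambda:=(z_1-s)/(z_2-z_1)\in[0,1]$, convexity gives

$$-3E\le(1+\lambda)\bar f(z_1)-\lambda\bar f(z_2)\le\bar f(s)\le\max\{\bar f(z_0),\bar f(z_1)\}\le E .$$

Since $\ell(s)=d_0(s)$, the claim follows. □

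For lower bounds we use the standard method of disjoint bumps (Tsybakov (2009)). Perturbing a flat profit function in this way goes back at least to Kleinberg and Leighton (2003). Call a curve $d$ *regular* if it is twice continuously differentiable with $d>0$, $d'<0$ and $d''>0$ on $T$. Let

$$\beta_{z,b}(t):=\gamma b^2\big(1-(t-z)^2/b^2\big)_+^3,\qquad \Delta\le b\le1 .$$

This function and its first two derivatives are $O(\gamma)$. Given a regular curve, we can therefore fix $\gamma>0$ so small that adding or subtracting bumps with disjoint supports leaves the curve in $V$, with second derivative between two positive constants. Counting tested prices shows that, after reducing $\gamma$ if necessary,

$$cNb^5\le\|\beta_{z,b}\|^2\le\min\{1,\sigma^2/10\}\,Nb^5,\tag{5}$$

where the lower bound requires the support to lie in $T$.

### 4.1 Performance at a Regular Demand Curve

**Theorem 4.2** *Let $d_0$ be regular. There are $c,C>0$ such that, with probability tending to one, the following hold for all $\rho$.*

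*(1). If $\rho^2\ge C\log N$, the promise is kept and*

$$c\min\{1,(\rho^2/N)^{2/5}\}\le\mathrm{Reg}(\rho)\le C\min\{1,(\rho^2/N)^{2/5}\}.$$

*(2). If $d_0\in\mathfrak D(\rho)$, then $\rho^2\ge cN^{1/5}$ and $\mathrm{Reg}(\rho)\ge cN^{-8/25}$.*

*(3). If $\rho^2\le c\log N$, then $\underline d(s;\rho)>d_0(s)$ for some $s\in\mathfrak S$. If moreover $d_0(s)=a/(s-p)$, the promise is broken.*

**Proof:** (1). By (4) we may assume $\rho\ge2\nu_1$. By Corollary 2.3, the promise is kept and $G(\rho)/2\le\mathrm{Reg}(\rho)\le2G(\rho)$. Let $b:=\min\{1,(\rho^2/N)^{1/5}\}$. If $b$ is below a small constant, Lemma 4.1 gives $G(\rho)\le Cb^2$. Otherwise $G(\rho)\le\pi_0\le Cb^2$. Conversely, (5) shows that $d_0-\beta_{s,b}\in\mathfrak B(\rho)$ for every $s\in\mathfrak S$. Hence $G(\rho)\ge(\underline s-p)\gamma b^2$.

(2). Take $b=N^{-1/5}$ and $J\ge cN^{1/5}$ bumps $\beta_j$ with disjoint supports in $T$. The curve $d:=d_0+\sum_j\operatorname{sign}(\langle\xi,\beta_j\rangle)\beta_j$ lies in $V$, and

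$$L(d_0)-L(d)=\sum_{j=1}^J\big(2|\langle\xi,\beta_j\rangle|-\|\beta_j\|^2\big).$$

The terms are independent with bounded variances. By (5), their means $2\sigma\sqrt{2/\pi}\,\|\beta_j\|-\|\beta_j\|^2$ exceed a positive constant. Chebyshev's inequality gives $L(d_0)-L_{min}\ge cN^{1/5}$ with probability tending to one. Now apply (1).

(3). Take $b=(\log N/N)^{1/5}$ and $J\ge c/b$ bumps $\beta_j=\beta_{z_j,b}$ with disjoint supports in $\mathfrak S$. Let $P_j$ be the law of the data when the true curve is $d_j:=d_0+\beta_j$, and let $P_0$ be the law under $d_0$. The bumps are orthogonal, so by (5),

$$\chi^2\Big(\frac1J\sum_{j=1}^JP_j,\ P_0\Big)=\frac1{J^2}\sum_{j=1}^J\big(e^{\|\beta_j\|^2/\sigma^2}-1\big)\le\frac{N^{1/10}}J\to0 .$$

Thus the mixture and $P_0$ are close in total variation. Since $\underline d$ is nonincreasing in $\rho$, it suffices to show, for $\rho^2=c\log N$ with a small $c\le1$, that

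$$P_j\big(\underline d(z_j;\rho)>d_0(z_j)\big)\to1\quad\text{uniformly in }j.$$

Work under $P_j$, with $\xi=y-d_j$, on the event (4). Theorem 2.2 and Lemma 4.1, applied to $d_j$, show that every $f\in\mathfrak D(\sqrt{\log N})$ satisfies

$$|f-d_j|\le Cb^2\quad\text{on a fixed neighborhood of }\mathfrak S.\tag{6}$$

Suppose that such an $f$ has $f(z_j)\le d_0(z_j)$. Let $\ell$ be the tangent of $d_j$ at $z_j$, and let $v:=(\ell-f)_+$. Then $f+v=\max\{f,\ell\}\in V$. Also $-v\sqsubseteq f-d_j$, because $\ell\le d_j$. Inequality (2) gives

$$L(f)-L_{min}\ge L(f)-L(f+v)\ge\|v\|^2-2|\langle\xi,v\rangle|.\tag{7}$$

The concave function $\ell-f$ is at least $\gamma b^2$ at $z_j$. By (6) and the upper bound on $d_j''$, it is at least $-Cb^2$ at $z_j+b$. So it is at least $\gamma b^2/2$ on an interval of length proportional to $b$. Hence $\|v\|^2\ge c_1Nb^5=c_1\log N$ for a constant $c_1>0$.

By (6) and the lower bound on $d_j''$, there is a constant $R$ with $\ell-f\le0$ at $z_j\pm Rb$. So $v$ is unimodal, vanishes outside $[z_j-Rb,z_j+Rb]$, and is at most $Cb^2$. Let $W$ be the largest absolute partial sum of the errors in this window. Summation by parts gives $|\langle\xi,v\rangle|\le2Cb^2W$. By Kolmogorov's inequality, $W\le\sqrt{Nb}\,(\log N)^{1/4}$ with probability tending to one, uniformly in $j$.

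On this event the right side of (7) is at least $c_1\log N-C(\log N)^{3/4}$. Therefore $f\notin\mathfrak D(\rho)$ when $c\le c_1/2$, which proves the first claim.

If $d_0(s)=a/(s-p)$, the optimal value of (FRP) now exceeds $a$. So $(s^*-p)x^*>a=(s^*-p)d_0(s^*)$, and the promise is broken. □

### 4.2 Minimax Performance

We now drop the smoothness assumption. Fix $B>0$ and $0<\eta<(\overline s-\underline s)/2$. Let $\mathfrak C$ be the set of curves $d_0\in V$ with $d_0(t_1)\le B$ whose profit $(s-p)d_0(s)$ is maximized over $\mathfrak S$ at some $s_0\in[\underline s+\eta,\overline s-\eta]$.

**Theorem 4.3** *There are $c,C>0$ with the following properties.*

*(1). Let $\epsilon=\kappa\epsilon_{min}$ with $\kappa^2=1+1000\log N/N$. With probability tending to one, uniformly over $d_0\in\mathfrak C$, the promise is kept and the regret is at most $C(\log N/N)^{2/5}$.*

*(2). For every sequence of rules, possibly randomized, that map the data to a decision in $\mathfrak S\times\mathbb R_+$,*

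$$\sup_{d_0\in\mathfrak C}\mathbb P\big(\text{regret}\ge c(\log N/N)^{2/5}\big)\to1 .$$

**Proof:** (1). For a nonincreasing curve, the squared residuals at $t_{2i-1}$ and $t_{2i}$ sum to at least $(y_{2i}-y_{2i-1})_+^2/2$. The drops of $d_0$ across these pairs sum to at most $B$. By the triangle inequality,

$$\sqrt{2L_{min}}\ge\Big(\sum_{i\le N/2}(\xi_{2i}-\xi_{2i-1})_+^2\Big)^{1/2}-B .$$

Each summand has mean $\sigma^2$. Also $L_{min}\le\|\xi\|^2$. By the law of large numbers, with probability tending to one,

$$\sigma^2/5\le\epsilon_{min}^2\le2\sigma^2,\tag{8}$$

uniformly over $d_0\in V$ with $d_0(t_1)\le B$. Since $\rho^2=1000\,\epsilon_{min}^2\log N$, (4) and (8) give $\nu_1^2\le200\sigma^2\log N\le\rho^2\le2000\sigma^2\log N$. By Corollary 2.3, the promise is kept and

$$\mathrm{Reg}(\rho)\le3G(\rho)\le3(s_0-p)\Big(d_0(s_0)-\min_{d\in\mathfrak B(\rho)}d(s_0)\Big).$$

It remains to check the hypothesis of Lemma 4.1 at $s_0$. Let $m:=s_0-p>\eta$. Optimality of $s_0$ gives $d_0(s_0+u)\le d_0(s_0)\,m/(m+u)$ for $|u|\le\eta$. A supporting line $\ell$ of $d_0$ at $s_0$ lies below this hyperbola and touches it, so it is the tangent of the hyperbola. Hence, for $|u|\le\eta/2$,

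$$0\le d_0(s_0+u)-\ell(s_0+u)\le\frac{d_0(s_0)\,u^2}{m(m+u)}\le\frac{2B}{\eta^2}\,u^2 .$$

Lemma 4.1, with $\eta/2$ in place of $\eta$, gives the stated regret bound.

(2). Let $a:=B(t_1-p)$ and $d_*(s):=a/(s-p)$, and let $P_*$ be the corresponding law. Take $b=(\log N/N)^{1/5}$ and $J\ge c/b$ bumps $\beta_j$ with disjoint supports $I_j\subseteq[\underline s+\eta,\overline s-\eta]$. Each $d_j:=d_*+\beta_j$ lies in $\mathfrak C$. Under $d_j$, a price outside $I_j$ earns at most $a$, and so has regret at least $(\underline s-p)\gamma b^2$.

Let $\hat s$ be the price chosen by the rule. Some $j$ has $P_*(\hat s\in I_j)\le1/J$. For the law $P_j$ under $d_j$, the Cauchy–Schwarz inequality and (5) give

$$P_j(\hat s\in I_j)^2\le e^{\|\beta_j\|^2/\sigma^2}\,P_*(\hat s\in I_j)\le N^{1/10}/J\to0 .\qquad\square$$

Part (1) needs no smoothness because a convex curve is automatically smooth at an interior optimal price, where it is squeezed between a line and a hyperbola. Inequality (8) also shows that a fixed $\kappa>1$ makes $\rho^2$ of order $N$. By Theorem 4.2, the regret at a regular curve then stays bounded away from zero, which is the last row of the table in Section 1.2.

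## 5 Conclusions

The uncertainty set of the functionally robust model need not contain the true demand curve. For convex or concave demand, fixed prices and independent errors satisfying (3), an excess sum of squares of order $\sigma^2\log N$ keeps the promise with high probability. In the convex market study of Section 4, a smaller order can break the promise. There, the choice $\kappa^2-1=1000\log N/N$ attains the minimax regret rate over $\mathfrak C$, including its logarithm. Only the tolerance changes, so the solution methods of Hu et al. apply without modification.

Our constants are too large to guide a study with a few dozen observations. For $k=1$ and distinct prices, we have located the best worst-case coefficient of $\sigma^2\log N$ for matching $d_0$ at every price only between $2$ and $144$. We have also not shown that the logarithm is needed to keep the promise when demand is concave.
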